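# The Price of a Single Score in Transfer Neyman-Pearson Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning for outlier detection when the detector is a single score, thresholded afterwards to meet a Type-I constraint. Kalan, Neugut and Kpotufe showed that a procedure trained for a given level attains the better of a source rate and a target rate. We show that this guarantee cannot be extended to one score serving all levels, and we determine how much is lost. With $n_T$ target outliers and transfer exponent $\rho$, the worst-case excess error of the best score learner saturates at order $\sqrt{\rho\log n_T/n_T}$, even with unlimited data from a source that shares the target's optimal classifier. If the source solutions are nested, this floor can be lowered to any $\eta$. The price is an error of order $\sqrt{\log(1/\eta)\log(1/\delta)/n_T}$ on unrelated sources, which is tight when $\eta$ and the failure probability $\delta$ are polynomially small. The upper bounds come from an algorithm that improves a given score while losing at most $\eta$ anywhere on its ROC curve.

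## 1 Introduction

In supervised outlier detection, normal data are plentiful and outliers are scarce, so it is natural to borrow outliers from a related *source* task. The Neyman-Pearson formulation asks for a small Type-II error on the *target* outliers, subject to a Type-I error of at most $\alpha$. Kalan, Neugut and Kpotufe [1] gave a procedure whose excess error is the smaller of a source rate and a target rate. It profits from a good source and avoids negative transfer from a bad one.

Their procedure is retrained for each $\alpha$. The common practice is instead to train one score and then move its threshold. Two methods of this kind were less reliable in the experiments of [1], but that could be a defect of those two methods. Indeed, without a source, one score can be nearly optimal at all operating points at once [11, 12]. This suggests an improvement of [1], namely a single score whose whole ROC curve has the adaptive guarantee. In this work we show that this is impossible, and we find how close one can come.

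We first construct a convex problem with a perfect source, meaning that the two tasks share their solution and the transfer exponent is 1. The error of the procedure of [1] tends to zero as the source and normal samples grow. Yet every method that trains its score without knowing $\alpha$ stays at the target-only rate. More generally, the error of such methods saturates at $\sqrt{\rho\log n_T/n_T}$ in the worst case, and we give a procedure that matches this order.

We then consider sources whose solutions at all levels are thresholds of one score. Here the source rate can be attained, but only by accepting negative transfer that *grows with the amount of source data*. We give matching bounds for this trade-off.

Both upper bounds rest on a model-free merging algorithm. It takes a baseline score and a list of classifiers, and returns a score that competes with the whole list. Its ROC curve never falls more than $\eta$ below the baseline's, and its sample size depends only logarithmically on $1/\eta$.

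## 2 Related Work

Neyman-Pearson classification from samples goes back to [2]. Convex surrogates are analyzed in [3], and thresholding of a trained score in [4]. The transfer exponent was introduced in [5] and adapted to outliers in [6], which gives minimax rates for VC classes. Surrogate losses are treated in [1], and a shift in the normal class in [7]. These transfer results all fix $\alpha$ before training. In particular, the lower bound of [6] vanishes with unlimited data from a perfect source, whereas ours does not.

The ROC convex hull [9] serves all levels by switching between classifiers, so it is not a single score. Omniprediction [10] does produce a single score, with regret $\tilde O(n^{-1/2})$ for all costs [11–14]. Theorem 2 follows the design of [12], which fits a finite list of classifiers and then ensembles it, and its role here is to show that Theorem 1 is tight. These omniprediction bounds allow regret of order $n^{-1/2}$ to every competitor, which erases the benefit of an accurate source. Much smaller regret to one favored expert is known for a single loss [15, 16]. Proposition 1 gives such a guarantee along an entire ROC curve.

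Our algorithm splits the space recursively, as in TreeRank [17]. Its labeling step is a sleeping-experts algorithm [18] with the update of [19], used as in multi-group learning [20]. The change of measure in the lower bounds is in the spirit of [21]. To our knowledge, the exchange step and the two lower bounds are new.

## 3 Setup

### 3.1 Neyman-Pearson Classification

A *test* is a measurable function $h:\mathcal X\to[0,1]$, giving the probability of declaring $x$ an outlier. We write $\mu h=\int h\,d\mu$. For a normal distribution $\mu_0$ and an outlier distribution $\mu_1$, the Type-I and Type-II errors are $R_{\mu_0}(h)=\mu_0h$ and $R_{\mu_1}(h)=1-\mu_1h$. Given a class $\mathcal H$ of tests, the problem at level $\alpha$ is
$$\text{minimize } R_{\mu_1}(h)\ \text{ over } h\in\mathcal H\quad\text{s.t.}\quad R_{\mu_0}(h)\le\alpha .\tag{1}$$
This is the setting of [1] with the convex hinge surrogate $\varphi(t)=(1+t)_+$, since the $\varphi$-errors of $2h-1$ are exactly twice the errors above. We assume throughout that minima are attained and selections are measurable. The letter $C$ denotes universal constants.

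**Assumption 1.** The Rademacher complexity of $\mathcal H$ satisfies $\mathbb E\sup_{h\in\mathcal H}|\frac1n\sum_i\sigma_ih(X_i)|\le B_{\mathcal H}/\sqrt n$.

**Definition 1 (Score).** A *score* is a function $Z(x,\xi)\in[0,1]$ of the input and an independent random seed, such that $\mu_0(Z\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. It is *uniform* if equality always holds. Its test at level $\alpha$ is $Z_\alpha(x)=\mathbb P_\xi(Z(x,\xi)\le\alpha)$. A *score learner* maps the data to a score without being told $\alpha$.

Any real-valued scoring function $f$ gives the score $Z(x)=\mu_0\{f\ge f(x)\}$. Every threshold rule on $f$ with Type-I error at most $\alpha$ is pointwise at most $Z_\alpha$. Our lower bounds therefore hold however the threshold is chosen. We do not require $Z_\alpha\in\mathcal H$.

Every score can be replaced by a pointwise smaller uniform one. If $F$ is the distribution function of $Z$ under $\mu_0$ and $\xi'$ is a new uniform seed, take $F(Z-)+\xi'(F(Z)-F(Z-))$.

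### 3.2 Transfer Learning Setup

We observe $n_S$ and $n_T$ i.i.d. outliers from $\mu_{1,S}$ and $\mu_{1,T}$. We write $R_S,R_T$ for the two Type-II errors and $\hat R_S,\hat R_T$ for their empirical versions. Let $h^*_{T,\alpha}$ solve (1) for the target, and let $h^*_{S,\alpha}$ be a source solution with the largest target error. Define
$$\mathcal E_\alpha(h)=[R_T(h)-R_T(h^*_{T,\alpha})]_+,\qquad \Delta_\alpha=\mathcal E_\alpha(h^*_{S,\alpha}).$$

**Definition 2 (Transfer Exponent [1, 6]).** The source has exponent $\rho$ at level $\alpha$, with coefficient $c$ and radius $r$, if every $h\in\mathcal H$ with $R_{\mu_0}(h)\le\alpha+r$ satisfies
$$[R_T(h)-R_T(h^*_{S,\alpha})]_+^{\rho}\le c\,[R_S(h)-R_S(h^*_{S,\alpha})]_+ .$$

For $D\in\{S,T\}$, put $\epsilon_D=(2B_{\mathcal H}+\sqrt{\log(1/\delta)})/\sqrt{n_D}$. By symmetrization and McDiarmid's inequality, $\sup_{\mathcal H}|R_D-\hat R_D|\le\epsilon_D$ with probability at least $1-\delta$. For a given $\alpha$, the guarantee of [1] is
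$$\mathcal E_\alpha(\hat h)\lesssim\min\{\Delta_\alpha+(c\,\epsilon_S)^{1/\rho},\ \epsilon_T\}.\tag{2}$$
With $n_0$ normal samples and a convex class, a term of order $n_0^{-1/2}$ is added to the first entry and to the Type-I error [1, Theorem 2].

As in the first model of [8], we represent abundant normal data by taking $\mu_0$ to be known. This strengthens our lower bounds, which also allow Type-I slack. It is a restriction on our upper bounds.

## 4 Main Theoretical Results

### 4.1 Lower Bound for Score Learners

The tests of one score are nested, while the solutions of (1) at different levels need not be. The first theorem shows that nesting them can cost as much target data as learning from scratch.

**Theorem 1.** *Let $k\ge2$ and $w=\frac1{16}\sqrt{\log k/n_T}$. In each case below there are $\mathcal H$, $\mu_0$ and $\mu_{1,S}$ with the following property. For every score learner, even one that knows $\mu_0$ and $\mu_{1,S}$, there are a target and a level $\alpha\in[1/4,1/2]$ with $\Delta_\alpha=0$ and*
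$$\mathbb P\big(\mathcal E_\alpha(Z_{\alpha+w})>w\big)\ge1-19k^{-1/3}.$$

*(a) If $n_T\ge36k^4\log k$, then $\mathcal H$ is the convex hull of $k+2$ classifiers. The source has exponent 1 at level $\alpha$, with coefficient 1 and every radius.*

*(b) If $\rho\ge1$ and $n_T\ge(2k)^{2/\rho}\log k$, then $\mathcal H$ consists of $k+1$ classifiers. The source has exponent $\rho$ at level $\alpha$, with coefficient 2 and every radius $r<1/(4k)$.*

**Remark 1.** Here $B_{\mathcal H}\le C\sqrt{\log k}$, so $w$ has the order of the target-only rate. In case (a), Theorem 2 of [1] applies. At constant confidence, it gives excess error and slack of order $\sqrt{\log k/\min\{n_0,n_S\}}$. The advantage of training for a given level over every score learner is thus unbounded.

**Remark 2.** Take $k=\lfloor n_T^{1/5}\rfloor$ in (a), or $k=\lfloor n_T^{\rho/8}\rfloor$ in (b) with $1\le\rho\le\sqrt{n_T}$. For all large $n_T$, this gives a floor of order $\sqrt{\rho\log n_T/n_T}$. Unlike the saturation at $\Delta_\alpha$ discussed in [1], this floor occurs when the two tasks have the same solution.

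### 4.2 Matching Upper Bound

The following proposition is our main tool. It makes no assumption on the distributions or on the baseline $U$.

**Proposition 1 (Safe Merging).** *Let $P=\mu_0$, let $U$ be a score, let $h_1,\dots,h_k$ be tests, and let $\eta,\delta\in(0,1/2]$. Given $n$ i.i.d. samples from an unknown $Q$, the algorithm of Section 5 returns a uniform score $Z$ such that, with probability at least $1-\delta$,*
$$Q(Z\le\alpha)\ge Q(U\le\alpha)-\eta\quad\text{for all }\alpha\in[0,1],\tag{3}$$
$$Q(Z\le\alpha)\ge Qh_i-C\sqrt{\frac{\log(1/\eta)\log(kn/\delta)}{n}}\quad\text{for all } i \text{ and all }\alpha\ge\max\{Ph_i,e^{-3n}\}.\tag{4}$$

To apply it, let $n_T\ge2$ and compute $\hat R_T$ from the first $\lceil n_T/2\rceil$ target points. Consider the programs
$$\text{minimize } R_{\mu_0}(h)\ \text{ over } h\in\mathcal H\quad\text{s.t.}\quad \hat R_D(h)\le t.\tag{5}$$
The *target list* holds one solution for each feasible $t\in\{0,1/n_T,\dots,1\}$, with $D=T$. The *source list* holds one for each feasible $t\in\{0,\eta,\dots,\lceil1/\eta\rceil\eta\}$, with $D=S$. The remaining target points are used for merging.

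**Theorem 2.** *Let Assumption 1 hold and let $\eta,\delta\in(0,1/2]$. Merge both lists by Proposition 1, with $U\equiv1$ and tolerance $1/2$ in (3). With probability at least $1-3\delta$, simultaneously for all $\alpha\in[e^{-n_T},1)$ and all $(\rho,c)$ valid at level $\alpha$,*
$$\mathcal E_\alpha(Z_\alpha)\le\min\big\{\Delta_\alpha+(c(2\epsilon_S+\eta))^{1/\rho},\ 3\epsilon_T\big\}+C\sqrt{\frac{\log(n_T/(\eta\delta))}{n_T}}.$$

**Remark 3.** Take $\eta=n_T^{-\rho}$, constant $\delta$, $c\le2$, $\Delta_\alpha=0$ and $n_S\to\infty$. The bound becomes $C\sqrt{\rho\log n_T/n_T}$, so the floor in Remark 2 is exact up to universal constants. The choice $\eta=1/n_S$ needs no knowledge of $\rho$.

### 4.3 Ordered Sources

We now remove the obstruction used in Theorem 1.

**Assumption 2 (Ordered Source).** There is a score $Z^*$ such that, for every $\alpha\in(0,1)$, the test $Z^*_\alpha$ belongs to $\mathcal H$ and solves the source problem.

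This holds, for example, if $\mathcal H$ contains the likelihood-ratio tests of $\mu_0$ against $\mu_{1,S}$. Nothing is assumed about the target, so the source may be useful at some levels and misleading at others. As a baseline, choose any score $U$ such that, for all $\alpha\in(0,1)$,
$$U_\alpha\in\mathcal H,\qquad \hat R_S(U_\alpha)\le\min\{\hat R_S(h):h\in\mathcal H,\ R_{\mu_0}(h)\le\alpha\}+2\epsilon_S.\tag{6}$$
If there is none, take $U\equiv1$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\eta,\delta\in(0,1/2]$. Merge $U$ with the target list, with tolerance $\eta$. With probability at least $1-3\delta$, simultaneously for all $\alpha\in[e^{-n_T},1)$ and all $(\rho,c)$ valid at level $\alpha$,*
$$\mathcal E_\alpha(Z_\alpha)\le\min\Bigg\{\Delta_\alpha+(4c\,\epsilon_S)^{1/\rho}+\eta,\ \ 3\epsilon_T+C\sqrt{\frac{\log(1/\eta)\log(n_T/\delta)}{n_T}}\Bigg\}.$$

With $\eta=1/n_S$ and $\rho\ge1$, this recovers the first entry of (2), but the second entry now increases with $n_S$. The next theorem shows that this cannot be avoided.

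**Theorem 4.** *There are a universal $c_0>0$, a distribution $\mu_0$ and a convex class with $B_{\mathcal H}\le C$ for which the following holds. Let $0<\eta\le c_0/n_T$ and $0<\delta\le c_0$. Consider a score learner that may know $\mu_0$ and $\mu_{1,S}$. Suppose that, for every ordered source and every target:*

*(i) $\mathcal E_{3/8}(Z_{3/8+\eta})\le\epsilon$ with probability at least $1-\delta$;*

*(ii) at each fixed level $\alpha$ where $\Delta_\alpha=0$ and the source has exponent 1, with coefficient $c\ge1$ and every radius, $\mathcal E_\alpha(Z_{\alpha+\eta})\le c\eta$ with probability at least $1-\delta$.*

*Then, with $K=\min\{\log(1/\eta),\delta^{-1/3}\}$,*
$$\epsilon\ge c_0\min\Big\{1,\sqrt{K\log(1/\delta)/n_T}\Big\}.$$

**Remark 4.** If $\delta\le n_T^{-3}$, then $K$ can be replaced by $\log(1/\eta)$, and Theorems 3 and 4 agree up to universal constants. For example, let $\delta=n_T^{-3}$ and $n_S\ge n_T^3$, with $n_T$ large. Any score learner that attains the first entry of (2) then has worst-case error at least of order $\min\{1,\sqrt{\log n_S\log n_T/n_T}\}$. This is a constant once $\log n_S\gtrsim n_T/\log n_T$. We do not determine the optimal trade-off for constant $\delta$.

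## 5 Merging Algorithm for Outlier Scores

In this section we describe the algorithm behind Proposition 1. It is randomized and improper, and we make no claim about its running time. Fix
$$L=\lceil\log_2(1/\eta)\rceil+3,\qquad \ell=\log(kn/\delta),\qquad\zeta=e^{-4n}.$$
Let $\mathcal K$ be the convex hull of $0$, $1$ and all the $h_i$ and $1-h_i$. Let $C_1$, and then $A$, be sufficiently large universal constants. We treat seeds as extra coordinates of the space, with the same law under $P$ and $Q$.

The algorithm is recursive. A call receives a space $\Omega$ with a known $P$, a uniform score $U$, and $m\le n$ samples from $Q$. If $m<A^2L\ell$, it returns $U$. Otherwise it sets aside four batches of $m'=\lfloor m/40\rfloor$ samples each, puts $\varepsilon=C_1\sqrt{\ell/m}$, and takes three steps.

**Step 1) Labeling points as high or low.** From the first three batches, compute a number $\lambda>0$ and a function $g:\Omega\to(0,1)$, as in Appendix B, Part 1. With $\nu=Q-\lambda P$, they satisfy with high probability
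$$\nu\big(h\mathbb 1_{U\in V}\,g\big)\ge-\varepsilon,\quad\nu\big(h\mathbb 1_{U\in V}(1-g)\big)\le\varepsilon\quad\text{for all }h\in\mathcal K\text{ and all intervals }V,\tag{7}$$
$$Qg\ge\tfrac12-\varepsilon,\quad\text{and either } Qg\le\tfrac12+\varepsilon\ \text{ or }\ Pg\le\zeta.\tag{8}$$
Using a new seed, put each point in the set $\mathsf{Hi}$ with probability $g$, and in $\mathsf{Lo}$ otherwise.

**Step 2) Exchanging misplaced points.** Put
$$a=Pg,\qquad J=\mathsf{Lo}\cap\{U\le a\},\qquad I=\mathsf{Hi}\cap\{U>a\}.$$
Then $P(I)=P(J)$. Exchanging all of $J$ with $I$ would be unsafe, because few samples support the exchange at the outermost levels it affects. We therefore begin with a tiny exchange probability, and double it whenever the data certify a gain that covers the next possible loss.

Since $0<g<1$, there is a decreasing bijection $\pi:[0,a]\to[a,1]$ with $P(J,\,U\le t)=P(I,\,U\ge\pi(t))$. Put $\tau=U$ on $J$ and $\tau=\pi^{-1}(U)$ on $I$. Order $I\cup J$ lexicographically by the *key* $(\tau,\xi)$, where $\xi$ is a new uniform seed. A *stretch* is the set of points of $I\cup J$ whose keys lie in an interval of this order.

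Let $\sigma=\mathbb 1_I-\mathbb 1_J$, $s=\varepsilon/\sqrt L$ and $b=\lceil3sm'\rceil$. List in order the points of the fourth batch that lie in $I\cup J$. The partial sums of $\sigma$ along this list form a $\pm1$ walk started at 0. Define a function $p$ of the key as follows.

- If the walk ends below $4Lb$, set $p=0$, $N=0$ and $D_\infty=\emptyset$.
- Otherwise, cut the order just after the walk's last visits to $0,b,\dots,4Lb$. This gives $4L$ stretches between consecutive cuts, followed by a tail $D_\infty$. Fewer than $L$ of these stretches contain more than $m'/L$ batch points. Let $D_1,\dots,D_N$ be the first $N=L+\lceil\sqrt L\rceil$ of the others. Set $p=p_j:=\min\{1,2^{j-L}\}$ on $D_j$, $p=1$ on $D_\infty$, and $p=0$ elsewhere.

Using a new seed, *move* each point of $I\cup J$ with probability $p$. A moved point of $J$ gets $U'=\pi(\tau)$, and a moved point of $I$ gets $U'=\tau$. All other points keep $U'=U$.

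**Step 3) Recursing on both sides.** Let $\Omega_1$ consist of the unmoved points of $\{U\le a\}$ and the moved points of $I$. Let $\Omega_2$ be its complement. Equip these two cells with the conditional laws of $P$, and with the scores $U'/a$ and $(U'-a)/(1-a)$.

If $P(\Omega_i)>\zeta$, let $Z^{(i)}$ be the result of a recursive call on $\Omega_i$ with the unused samples that fall in it. Otherwise let $Z^{(i)}$ be the cell's current score. Return $Z=aZ^{(1)}$ on $\Omega_1$ and $Z=a+(1-a)Z^{(2)}$ on $\Omega_2$.

## References

[1] M. M. Kalan, E. J. Neugut, S. Kpotufe. Transfer Neyman-Pearson algorithm for outlier detection. *AISTATS*, 2025. arXiv:2501.01525.

[2] A. Cannon, J. Howse, D. Hush, C. Scovel. Learning with the Neyman-Pearson and min-max criteria. Los Alamos technical report, 2002.

[3] P. Rigollet, X. Tong. Neyman-Pearson classification, convexity and stochastic constraints. *JMLR*, 2011.

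[4] X. Tong, Y. Feng, J. J. Li. Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 2018.

[5] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[6] M. M. Kalan, S. Kpotufe. Tight rates in supervised outlier transfer learning. *ICLR*, 2024.

[7] M. M. Kalan, Y. Deng, E. J. Neugut, S. Kpotufe. Neyman-Pearson classification under both null and alternative distributions shift. *ICLR*, 2026.

[8] M. M. Kalan, S. Kpotufe. Distribution-free rates in Neyman-Pearson classification. arXiv:2402.09560.

[9] F. Provost, T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 2001.

[10] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.

[11] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. 2025.

[12] I. Gibbs, R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

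[13] S. Balakrishnan, N. Haghtalab, D. Hsu, B. Lee, E. Zhao. Panprediction: optimal predictions for any downstream task and loss. arXiv:2510.27638.

[14] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

[15] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

[16] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

[17] S. Clémençon, N. Vayatis. Tree-based ranking methods. *IEEE Transactions on Information Theory*, 2009.

[18] A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.

[19] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[20] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

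[21] L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.

[22] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

## A Proof of Theorem 1

In the appendices we write $P=\mu_0$ and $S=\mu_{1,S}$. Let $E$ be an event determined by $n$ samples and independent randomness. By the Cauchy-Schwarz inequality,
$$\mu^n(E)\le\big(e^{n\chi^2(\mu\|\mu')}\,\mu'^n(E)\big)^{1/2}.\tag{9}$$

Put $n=n_T$, $u=4w\le1/4$, $\alpha_i=\frac14+\frac i{4k}$ and $\varsigma(t)=2t-t^2$. On $\mathcal X=\{0,1\}^k$, define product measures by their coordinate means:
$$Px_i=\alpha_i,\qquad Sx_i=\varsigma(\alpha_i),\qquad Q_jx_i=\alpha_i+u\mathbb 1_{i=j}.$$
The $j$th instance has target $Q_j$ and level $\alpha_j$. Take $\mathcal H=\operatorname{conv}\{0,1,x_1,\dots,x_k\}$ in case (a), and $\mathcal H=\{0,x_1,\dots,x_k\}$ in case (b).

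**Part 1) The transfer conditions.** Let $v\ne x_j$ be one of $0,1,x_1,\dots,x_k$, and put $t=\alpha_j-Pv$. Then $|t|\ge1/(4k)$, and
$$Q_j(x_j-v)=t+u,\qquad S(x_j-v)=\varsigma'(\alpha_j)\,t+t^2,\qquad 1\le\varsigma'(\alpha_j)\le3/2.$$

In case (a) we have $u\le1/(24k^2)$, so $t^2\ge\varsigma'(\alpha_j)u$. By linearity, every $h\in\mathcal H$ with weight $\theta$ on $x_j$ satisfies
$$S(x_j-h)\ge\varsigma'(\alpha_j)\,Q_j(x_j-h),\qquad Q_j(x_j-h)=\alpha_j-Ph+u(1-\theta).$$
Thus $x_j$ is the unique solution of both problems at level $\alpha_j$. Exponent 1 holds with coefficient 1 on all of $\mathcal H$.

In case (b), every $v\neq x_j$ with $Pv\le\alpha_j+r$ has $t\in[1/(4k),1/2]$. Again $x_j$ is the unique solution of both problems, and the source excess of $v$ is at least $t$. If $t\ge u$, then $(t+u)^\rho\le t+u\le2t$. If $t<u$, then $(t+u)^\rho\le(2u)^\rho\le1/(2k)\le2t$.

**Part 2) One score succeeds on at most 325 instances.** We may assume that $Z$ is uniform. Let $E_j$ be the event that $Q_jZ_{\alpha_j+w}\ge\alpha_j+u-w$, which is success on instance $j$.

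Put $v_j=\sqrt{\alpha_j(1-\alpha_j)}\ge\sqrt3/4$ and $e_j=(x_j-\alpha_j)/v_j$. The $e_j$ are centered and orthonormal in $L_2(P)$, and $dQ_j/dP=1+ue_j/v_j$. On $E_j$ we therefore have
$$\langle Z_{\alpha_j+w},e_j\rangle\ge v_j(u-2w)/u=v_j/2>0.2 .$$

Choose 13 levels $\beta$ such that every $\alpha_j+w$ is within $0.01$ of one of them. The tests are nested, so $\|Z_\alpha-Z_\beta\|_2^2\le|\alpha-\beta|$. Hence $E_j$ implies $\langle Z_\beta,e_j\rangle>0.1$ for one of these $\beta$. Bessel's inequality gives $\sum_j\langle Z_\beta,e_j\rangle^2\le\operatorname{Var}_P(Z_\beta)\le1/4$. So each $\beta$ accounts for at most 25 indices, and $\sum_j\mathbb 1_{E_j}\le325$.

**Part 3) Change of measure.** We have $n\chi^2(Q_j\|P)=nu^2/v_j^2\le\frac13\log k$. By (9) and Jensen's inequality,
$$\frac1k\sum_jQ_j^n(E_j)\le\Big(k^{1/3}\cdot\frac1k\sum_jP^n(E_j)\Big)^{1/2}\le19k^{-1/3}.$$
Some $j$ does no better than this average. $\square$

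## B Proof of Proposition 1

We first replace $U$ by a smaller uniform score. Consider a call with $m\ge A^2L\ell$. We call an event *likely* if, given the earlier batches, it fails with probability at most $\delta/(10n)$. Each call uses fewer than ten such events. If an instruction cannot be carried out, the call returns $U$.

We use the relative Vapnik-Chervonenkis inequalities [22, Theorem 5.1] in the following form. For a class of sets of VC dimension at most 2, and the empirical measure $\hat Q$ of one batch, it is likely that every set $D$ in the class satisfies
$$|Q(D)-\hat Q(D)|\le C\Big(\sqrt{\hat Q(D)\,\ell/m}+\ell/m\Big).\tag{10}$$

**Part 1) Construction of $\lambda$ and $g$.**

*Reduction to a finite family.* Let $\mathcal V$ consist of all intervals, of every type, with endpoints among 0, 1 and the values of $U$ on the first batch. By (10), it is likely that each open gap between consecutive endpoints has $Q$-mass at most $C\ell/m$. Every interval $V$ then lies between some $V^-\subset V^+$ in $\mathcal V$ with $Q(U\in V^+\setminus V^-)\le C\ell/m$.

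Since $\nu\le Q$, we may replace $V$ by $V^+$ in the first inequality of (7), and by $V^-$ in the second, at a cost of $C\ell/m$. By linearity it remains to treat the family
$$\mathcal G=\{h\mathbb 1_{U\in V}:h\in\{1,h_i,1-h_i\},\ V\in\mathcal V\}.$$
It contains the constant 1 and has at most $Ckn^2$ members.

*A fixed $\lambda$.* Let $\beta=\sqrt{\ell/m}\le1/4$ and $T=\lceil(1+\lambda)m'/2\rceil$. Start with weights $w_G^+=w_G^-=1/(2|\mathcal G|)$. In round $t\le T$, put
$$W^\pm=\sum_Gw_G^\pm G,\qquad g_t=\frac{W^+}{W^++W^-}\in(0,1).$$
With probability $1/(1+\lambda)$, let $y_t=1$ and let $\omega_t$ be the next point of the second batch. Otherwise let $y_t=-1$ and draw $\omega_t\sim P$. Multiply each $w_G^\pm$ by $1+z_t$, where
$$z_t=\pm\beta y_t\phi_t(\omega_t),\qquad \phi_t=G(1-g_t)\text{ for the sign }+,\qquad\phi_t=Gg_t\text{ for the sign }-.$$
For the analysis, extend the batch to an infinite i.i.d. sequence. By a Chernoff bound, the run uses more than $m'$ of its points with probability at most $e^{-m/C}$.

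In each round the total weight changes by $\beta y_t\,(W^+(1-g_t)-W^-g_t)(\omega_t)=0$. Every weight therefore stays at most 1, so $\prod_t(1+z_t)\le2|\mathcal G|$.

Write $\mathbb E_t$ for expectation given the earlier rounds. The variable $\prod_t\big[(1+z_t)^{-1}/\mathbb E_t(1+z_t)^{-1}\big]$ has mean 1. Also $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$. By Markov's inequality, with probability at least $1-\delta'$,
$$\sum_t\mathbb E_t[z_t-2z_t^2]\le-\sum_t\log\mathbb E_t(1+z_t)^{-1}\le\log(2|\mathcal G|/\delta').$$
Take $\delta'=\delta/(Ckn^5)$, so that the right side is at most $C\ell$. We have
$$\mathbb E_tz_t=\pm\frac{\beta\,\nu(\phi_t)}{1+\lambda},\qquad\mathbb E_tz_t^2\le\frac{\beta^2(Q\phi_t+\lambda P\phi_t)}{1+\lambda}.$$
Let $\phi$ be the average of the $\phi_t$. Since $Q\phi+\lambda P\phi\le2+|\nu(\phi)|$, we obtain
$$\pm\nu(\phi)\le2\beta(2+|\nu(\phi)|)+C\ell/(\beta m),\qquad\text{and hence}\qquad\pm\nu(\phi)\le C\beta .$$
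So the average $g^\lambda$ of the $g_t$ satisfies (7) with $C\beta$ in place of $\varepsilon$. The constant does not depend on $\lambda$.

*Choice of $\lambda$.* Run this construction on the same batch for $\lambda_j=\frac14(1+1/m)^j$, from $j=0$ to the first index $j^*$ with $\lambda_{j^*}\ge2/\zeta$. We have $j^*\le Cn^2$. By a union bound over runs and weights, it is likely that all runs succeed. By Hoeffding's inequality, it is likely that the third batch gives $|\hat Qg^{\lambda_j}-Qg^{\lambda_j}|\le C\beta$ for all $j$.

Taking $G=1$ gives $Q(1-g^{\lambda_0})\le\frac14+C\beta$. Since $\beta\le1/A$, it follows that $\hat Qg^{\lambda_0}>\frac12$. There are two cases.

- If $\hat Qg^{\lambda_{j^*}}\ge\frac12$, take $\lambda=\lambda_{j^*}$ and $g=g^\lambda$. Then $\lambda Pg\le1+C\beta\le2$, so $Pg\le\zeta$.
- Otherwise, for some $j$, a convex combination $g$ of $g^{\lambda_j}$ and $g^{\lambda_{j+1}}$ has $\hat Qg=\frac12$. Take this $g$ and $\lambda=\lambda_j$. Passing from $\lambda_{j+1}$ to $\lambda_j$ preserves the first inequality of (7). It costs at most $1/m$ in the second, as dividing that inequality by $1+1/m$ shows.

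In both cases (7) and (8) hold once $C_1$ is large enough.

**Part 2) The exchange is safe.** Under $P$, the key has the same law on $I$ as on $J$, and $p$ depends only on the key. Hence $U'$ is uniform, $P(\Omega_1)=a$, and $P(\sigma\mathbb 1_D)=0$ for every stretch $D$. Define the *gain* of $D$ as $Q(\sigma\mathbb 1_D)=\nu(\sigma\mathbb 1_D)$.

Apply (10) to the sets $D\cap I$ and $D\cap J$, with the fourth batch. It is likely that every gain is within $\varepsilon$ of its empirical value. Because $m\ge L\ell$, it is within $s$ whenever $\hat Q(D)\le1/L$.

For large $A$ we have $3s\le b/m'\le4s$. The cuts are at last visits, so every initial part of $D_j$ or $D_\infty$ has nonnegative empirical gain. Consequently:

- each $D_j$ has gain in $[2s,5s]$;
- each initial part of $D_j$ has gain at least $-s$;
- each initial part of $D_\infty$ has gain at least $-\varepsilon$.

Let $F$ be an initial stretch, and put $\Gamma(F)=Q(p\sigma\mathbb 1_F)$. Consider the last of $D_1,\dots,D_N,D_\infty$ that $F$ meets. If there is none, then $\Gamma(F)=0$. If it is $D_1$, then $\Gamma(F)\ge-p_1s\ge-\eta/4$. If it is $D_j$ with $j\ge2$, then $\Gamma(F)\ge2sp_{j-1}-sp_j\ge0$. If it is $D_\infty$, then $\Gamma(F)\ge2s\sqrt L-\varepsilon\ge0$.

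The difference $Q(U'\le\alpha)-Q(U\le\alpha)$ equals $\Gamma(\{\tau\le\alpha\})$ for $\alpha<a$. It equals $\Gamma(\{\tau<\pi^{-1}(\alpha)\})$ for $\alpha\ge a$. Therefore
$$Q(U'\le\alpha)\ge Q(U\le\alpha)-\eta/4\quad\text{for all }\alpha\in[0,1].\tag{11}$$

**Part 3) The unmoved points cost little.** Fix a stretch $D$ and a value of the seed $\xi$. Then $D\cap I$ has the form $\mathsf{Hi}\cap\{U\in V\}$, and $D\cap J$ has the form $\mathsf{Lo}\cap\{U\in V'\}$, for intervals $V$ and $V'$. Apply (7) to $h$ and to $1-h$, and average over $\xi$. This gives
$$-2\varepsilon\le\nu(h\sigma\mathbb 1_D)\le\nu(\sigma\mathbb 1_D)+2\varepsilon\qquad\text{for all }h\in\mathcal K.\tag{12}$$

The stretch $F_0=(I\cup J)\setminus D_\infty$ has empirical gain at most $4Lb/m'\le16\sqrt L\,\varepsilon$. Its gain is thus at most $17\sqrt L\,\varepsilon$. On $I\cup J$ we have $1-p=\mathbb 1_{F_0}-\sum_jp_j\mathbb 1_{D_j}$, and $\sum_jp_j\le\sqrt L+3\le3\sqrt L$. So (12) yields
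$$|\nu(h(1-p)\sigma)|\le19\sqrt L\,\varepsilon+3\sqrt L\cdot7\varepsilon=40\sqrt L\,\varepsilon .$$

Averaged over the seed that decides the move, $\mathbb 1_{\Omega_1}$ equals $\mathbb 1_{\mathsf{Hi}}-(1-p)\sigma$. With $\varepsilon'=41\sqrt L\,\varepsilon$, we conclude from (7) that
$$\nu(h\mathbb 1_{\Omega_1})\ge-\varepsilon',\qquad\nu(h\mathbb 1_{\Omega_2})\le\varepsilon'\qquad\text{for all }h\in\mathcal K.\tag{13}$$
Taking $h=1$ above also gives $|Q(\Omega_1)-Qg|\le40\sqrt L\,\varepsilon$. For $A\ge820C_1$ we have $\varepsilon'\le0.05$. By (8), every cell with $P(\Omega_i)>\zeta$ therefore has $Q(\Omega_i)\le0.6$.

**Part 4) The recursion.** Put $e(m)=\min\{1,A\sqrt{L\ell/m}\}$, with $e(0)=1$. We show by induction on $m$ that, with probability at least $1-m\delta/n$, a call satisfies (3) and
$$Q(Z\le Ph+\zeta)\ge Qh-e(m)\qquad\text{for all }h\in\mathcal K.\tag{14}$$
If $m<A^2L\ell$, then $Z=U$ and $e(m)=1$, so there is nothing to prove.

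Otherwise, let $q_i=Q(\Omega_i)$, and let $m_i$ be the number of unused samples in $\Omega_i$. Given the four batches and these counts, those samples are i.i.d. from $Q(\cdot\mid\Omega_i)$. Cells with $q_i=0$ can be ignored. Since $m_1+m_2<m$, the likely events and the induction hypotheses all hold with probability at least $1-m\delta/n$.

If $q_i>0.9\,e(m)$, then $mq_i\ge0.9A^2\ell$, so by a Chernoff bound $m_i\ge0.8\,mq_i$ is likely. In that case $q_ie(m_i)\le\sqrt{q_i/0.8}\;e(m)$. Since $q_i\le0.6$ in every cell on which we recurse, such a cell always satisfies
$$q_i\,e(m_i)\le0.9\,e(m).\tag{15}$$

Both $Z$ and $U'$ are at most $a$ on $\Omega_1$ and at least $a$ on $\Omega_2$. At any level, their rejection sets thus differ within only one cell. By induction, $Z$ loses at most $0.6\eta$ against $U'$. Together with (11), this proves (3).

To prove (14), fix $h\in\mathcal K$. We replace it by a test $\tilde h$ that respects the split.

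*Case I: $Ph\le a$.* Choose $\theta\in[0,1]$ with $\theta P((1-h)\mathbb 1_{\Omega_1})=P(h\mathbb 1_{\Omega_2})$. Put $h'=h+\theta(1-h)\in\mathcal K$ and $\tilde h=h'\mathbb 1_{\Omega_1}$. Then $P\tilde h=Ph$, so (13) gives
$$Q\tilde h-Qh=\theta\,\nu((1-h)\mathbb 1_{\Omega_1})-\nu(h\mathbb 1_{\Omega_2})\ge-2\varepsilon'.$$

*Case II: $Ph>a$.* Choose $\theta\in[0,1]$ with $\theta P(h\mathbb 1_{\Omega_2})=P((1-h)\mathbb 1_{\Omega_1})$. Put $h'=(1-\theta)h\in\mathcal K$ and $\tilde h=\mathbb 1_{\Omega_1}+h'\mathbb 1_{\Omega_2}$. Again $P\tilde h=Ph$, and
$$Q\tilde h-Qh=\nu((1-h)\mathbb 1_{\Omega_1})-\theta\,\nu(h\mathbb 1_{\Omega_2})\ge-2\varepsilon'.$$

Let $i=1$ in Case I and $i=2$ in Case II. If $P(\Omega_i)\le\zeta$, then $\{Z\le Ph+\zeta\}$ contains the support of $\tilde h$. Otherwise, apply the induction hypothesis to $h'$ in $\Omega_i$, and use (15). Either way,
$$Q(Z\le Ph+\zeta)\ge Q\tilde h-0.9\,e(m).$$
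Since $2\varepsilon'\le0.1\,e(m)$, this proves (14).

Finally, apply (14) with $m=n$ and $h=(1-1/n)h_i$. If $\alpha\ge\max\{Ph_i,e^{-3n}\}$, then $Ph+\zeta\le\alpha$, and (4) follows. $\square$

## C Proof of Theorems 2 and 3

The merging sample has size $n=\lfloor n_T/2\rfloor\ge n_T/3$, so $e^{-3n}\le e^{-n_T}$. With probability at least $1-3\delta$, the conclusions of Proposition 1 hold, $\sup_{\mathcal H}|R_S-\hat R_S|\le\epsilon_S$, and $\sup_{\mathcal H}|R_T-\hat R_T|\le\sqrt2\,\epsilon_T$. We work on this event and fix $\alpha$.

Round $\hat R_T(h^*_{T,\alpha})$ up to a grid value $t$. Then $h^*_{T,\alpha}$ is feasible in (5). So the target list contains some $h$ with $Ph\le\alpha$ and $\mathcal E_\alpha(h)\le3\epsilon_T+1/n_T$.

In the same way, the source list contains some $h$ with $Ph\le\alpha$ and source excess at most $2\epsilon_S+\eta$. By Definition 2, it has $\mathcal E_\alpha(h)\le\Delta_\alpha+(c(2\epsilon_S+\eta))^{1/\rho}$. The two lists have at most $n_T+1/\eta+3$ members, so (4) proves Theorem 2.

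Under Assumption 2, the score $Z^*$ satisfies (6), so the chosen $U$ does too. Hence $U_\alpha\in\mathcal H$ has Type-I error at most $\alpha$ and source excess at most $4\epsilon_S$. Definition 2 and (3) give the first bound of Theorem 3. The target list and (4) give the second. $\square$

## D Proof of Theorem 4

Let $P$ be uniform on $\mathcal X=(0,1]\times\{0,1\}$, and let $A_t=(0,t]\times\{0,1\}$. Split $A_{1/4}$ by its second coordinate into $G_+$ and $G_-$, each of mass $1/8$. Put $B=G_+\cup(A_{1/2}\setminus A_{1/4})$, so that $P(B)=3/8$. Let $\mathcal H$ be the convex hull of $\mathbb 1_B$ and all $\mathbb 1_{A_t}$ with $t\in[0,1]$. These sets have VC dimension at most 2, so $B_{\mathcal H}\le C$.

For small $c_0$ we have $K\ge20$. Put $n=n_T$ and
$$k=\lfloor K/4\rfloor,\qquad\gamma=\tfrac1{100}\min\Big\{1,\sqrt{k\log(1/\delta)/n}\Big\},\qquad\alpha_i=\frac i{4k},\qquad D_i=A_{\alpha_i}\setminus A_{\alpha_{i-1}}.$$

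Let $f_0$ equal $5$ on $G_+$, $0$ on $A_{1/2}\setminus A_{1/4}$, and $-1$ elsewhere, so that $Pf_0=0$. For $1\le i\le k$, let $f_i=f_0+12(\mathbb 1_{D_i}-\mathbb 1_{D_{i+1}})$. The targets $Q_0,\dots,Q_k$ have densities $q_i=1+\gamma f_i\in[1-13\gamma,1+17\gamma]$ with respect to $P$.

The source has density $s$, equal to a constant $s_l\propto\kappa^{-l}$ on $D_l$ for $1\le l\le4k$, where $\kappa=1+35\gamma$. By the Neyman-Pearson lemma, $\mathbb 1_{A_\alpha}$ solves the source problem at every level $\alpha$, so the source is ordered. At each level $\alpha_i$, this solution is unique up to null sets.

**Part 1) Under $Q_i$, the source is perfect at level $\alpha_i$.** For every test $h$,
$$Q_ih=(1+2\gamma)Ph+\gamma P((f_0-2)h)+\gamma P((f_i-f_0)h).$$
The quantity $P((f_0-2)h)$ vanishes at $A_t$ for $t\le1/4$. It is negative for $t>1/4$, and it equals $-1/8$ at $B$. The last term is maximized over all tests at $A_{\alpha_i}$. So $A_{\alpha_i}$ solves the target problem, and $\Delta_{\alpha_i}=0$.

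Let $a=(1+17\gamma)/s_i$. Since $s_1\ge1$, we have $a\le\kappa^k\le2^k$. On $A_{\alpha_i}$ we have $q_i\le as$. Off this set, $as\le(1+17\gamma)/\kappa\le1-13\gamma\le q_i$. Therefore every test $h$ satisfies
$$Q_i(\mathbb 1_{A_{\alpha_i}}-h)\le a\,S(\mathbb 1_{A_{\alpha_i}}-h).$$
So hypothesis (ii) applies with $c=2^k$. (The coefficient $\kappa^k$ is in fact bounded by a constant whenever $K^3\log(1/\delta)\le n$.)

**Part 2) Change of measure.** Put $\psi_i=Z_{\alpha_i+\eta}$. Let $E_i$ be the event that $Q_i\psi_i<Q_i(A_{\alpha_i})-2^k\eta$. By (ii), $Q_i^n(E_i)\le\delta$. Moreover,
$$\chi^2(Q_0\|Q_i)\le\frac{144\gamma^2}{0.87\cdot2k}\le\frac{83\gamma^2}k .$$
By (9), $Q_0^n(E_i)\le\delta^{1/3}$. Since $k\delta^{1/3}+\delta<1$, some output $Z$ avoids every $E_i$ and also satisfies the inequality in (i) for the target $Q_0$. Fix this $Z$.

**Part 3) The departure from the source can only double from level to level.** Let $x_i=P((1-\psi_i)\mathbb 1_{A_{\alpha_i}})$, with $x_0=0$. Write $x_i=y_i+d_i$, where $y_i$ is the contribution of $A_{\alpha_{i-1}}$ and $d_i$ is that of $D_i$. The tests are nested, so $y_i\le x_{i-1}$.

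The function $f_i-5$ is at least $-6$ on $A_{\alpha_{i-1}}$, at least $6$ on $D_i$, and at most $0$ elsewhere. Since $E_i$ does not occur,
$$-2^k\eta\le(1+5\gamma)(P\psi_i-\alpha_i)+\gamma P\big((f_i-5)(\psi_i-\mathbb 1_{A_{\alpha_i}})\big)\le2\eta+6\gamma(y_i-d_i).$$
Hence $x_i\le2x_{i-1}+2^k\eta/(3\gamma)$, which gives $x_k\le4^k\eta/(3\gamma)$.

**Part 4) The loss at level $3/8$.** Let $\psi=Z_{3/8+\eta}\ge\psi_k$. Then $P(\psi\mathbb 1_{G_-})\ge\frac18-x_k$, and so
$$Q_0\psi\le\tfrac38+\eta+\gamma\big(\tfrac58-\tfrac18+x_k\big),\qquad\text{whereas}\qquad Q_0(B)=\tfrac38+\tfrac58\gamma .$$
The set $B$ is feasible at level $3/8$. Thus (i) gives $\epsilon\ge\gamma/8-\eta-\gamma x_k\ge\gamma/8-4^k\eta$.

Since $k\le\frac14\log(1/\eta)$, we have $4^k\eta\le\eta^{0.65}\le c_0^{0.65}n^{-1/2}$. Also $\gamma\ge n^{-1/2}/100$. For small $c_0$ it follows that $\epsilon\ge\gamma/16$. As $k\ge K/5$, this is the claimed bound. $\square$
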